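# Caching Conversations That Grow: Tight Bounds for LRU, Tail-Optimized LRU and the Best Online Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-Optimized LRU (T-LRU), proposed by Zhang, Li, Moallemi and Peng, trims the ends of cached conversations before it falls back on LRU. We determine how far this policy can be improved in the worst case. We use their model, with a cache of $C$ blocks, unit cost per computed block and optional caching, and we assume that every turn adds at least one new block.

For the total number of blocks computed, LRU has competitive ratio $\Theta(\sqrt C)$, T-LRU with its best fixed threshold has ratio $\Theta(C^{1/3})$, and the optimal ratio is $\frac12\ln C\pm O(1)$. The last lower bound holds for randomized policies. The matching policy is deterministic, uses no forecasts, and also handles shared prefixes.

The same gap appears in the tail. Suppose the policy is told which turns are final, and is given a bound $v$ on the hindsight-optimal conditional value at risk of latency, with $\max\{4,\ln C\}\le v\le C$. The best online guarantee is then $v(\frac12\ln(C/v)\pm O(1))$. With the same information and any fixed threshold, T-LRU can incur $\Omega(v^{2/3}C^{1/3})$.

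## 1 Introduction

**Conversations Grow.** A prompt cache stores the key-value blocks of earlier turns, so that a returning conversation need not compute them again. It is usually analyzed as an instance of paging. But the hard instances of paging repeat old requests, most of which cost the optimum nothing. A conversation cannot do this, because each turn brings a new prompt that every policy must compute. Conversations can also be evicted in part. Together these two facts change the worst-case theory.

**Tail-Optimized LRU.** Zhang, Li, Moallemi and Peng [1] exploit partial eviction. Their policy first evicts the last $d$ blocks of each conversation, where $d$ is set by a latency threshold, and then evicts by recency. They describe the hindsight optimum, give an optimality theorem for a stochastic arrival model, and measure the benefit of forecasts experimentally. We ask how close T-LRU comes to the hindsight optimum on arbitrary traces, and how close any online policy can come.

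**Existing Guarantees.** In paging, the optimal competitive ratio is $C$ for deterministic policies [2] and $\ln C+O(1)$ for randomized ones [3, 4]. For prefix caching, Wu, Silwal and Zhang [5] prove a linear ratio for LRU and obtain a logarithmic ratio through randomization. These models allow a request to consist entirely of old blocks.

**Our Approach: Geometric Trimming.** Since every turn costs the optimum at least one block, a policy can afford to discard the last block of every request. Our policy starts from this small cut. Whenever it needs space, it multiplies all cuts by a common factor. This alone would take $\ln C$ units of growth to remove a conversation of length $C$. To halve that time, we split each conversation $\sqrt C$ blocks from its end. We start a second cut in the front part once the hindsight optimum has evicted enough to pay for it.

**Tight Bounds.** For conversations that grow at every turn, we prove the following.

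| Policy | Ratio for total work, no forecasts | Worst-case tail latency, final turns known |
|---|---|---|
| LRU | $\Theta(\sqrt C)$ | $\Omega(v^{2/3}C^{1/3})$ |
| T-LRU, best fixed threshold | $\Theta(C^{1/3})$ | $\Omega(v^{2/3}C^{1/3})$ |
| Best online policy | $\frac12\ln C\pm O(1)$ | $v(\frac12\ln(C/v)\pm O(1))$ |

Tail latency here is the mean of the worst $p$-fraction of latencies. The number $v$ is a known bound on its hindsight optimum, with $\max\{4,\ln C\}\le v\le C$.

1. The optimal ratio lies between $\frac12\ln C-9$ and $\frac12\ln C+4$, for deterministic and randomized policies alike (Theorems 1 and 2).
2. T-LRU improves polynomially on LRU even for total work, but its ratio remains exponentially larger than the optimum (Theorem 3). It is similarly far from optimal in the tail (Theorem 4).
3. Knowing which turns are final lowers the optimal ratio by $\frac12\ln\ln C\pm O(1)$. Also knowing the next prompt length lowers it by at most a further constant (Theorem 5).

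Section 2 reviews earlier work. Section 3 gives the model and the benchmark, and Section 4 defines the policy. Section 5 treats total work, Section 6 treats tail latency and forecasts, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Competitive Paging.** We borrow three ideas from paging. The multiplicative update and its accounting come from the fractional algorithm of Bansal, Buchbinder and Naor [6]. Tracking the offline optimum while running online goes back to McGeoch and Sleator [4]. Hiding one dispensable item among many is the lower-bound method of Fiat et al. [3].

**Charging for Every Request.** Torng [7] charges for hits as well as misses. The ratio of LRU is then of the order of the smaller of the miss penalty and the number of cached pages. For equal, static objects of size $\sqrt C$, this anticipates our square root. Young's loose competitiveness [8] allows a small additive cost per request and gives improved ratios for most cache sizes. Our bounds hold at every cache size, for divisible objects of unequal and changing lengths.

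**Prompt Caching.** The closest works are [1] and [5]. If requests have length at least $\ell$, the bounds of [5] are $C-\ell+O(1)$ for leaf-LRU and $\Theta(\log(C-\ell))$ for randomized policies. RR-Evict [9] removes chunks from the ends of conversations in round-robin order and is analyzed on a homogeneous workload. Y. Zhang [10] gives a deterministic $O(C)$ ratio for depth-dependent costs when gaps in cached prefixes are allowed. That paper also shows that forbidding gaps is free offline under unit costs. Appendix A proves an online counterpart.

**This Work.** To our knowledge, no deterministic logarithmic guarantee was known for growing conversations. We give one, determine the optimal ratio up to an additive constant, and locate LRU and T-LRU relative to it.

## 3 Model and Hindsight Benchmark

**Traces.** Blocks form a rooted forest. Turn $t\in\{1,\dots,N\}$ requests a path $P_t$ that starts at a root and consists of the turn's history, prompt and response.

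In a *conversation trace*, which is the setting of [1], conversations share no blocks. Each turn requests the whole history of one conversation and appends $q_t$ prompt blocks and $a_t$ response blocks.

A trace is *growing* if every turn contains a block that was never requested before. Let $V$ be the number of distinct blocks.

**Caching State.** The cache starts empty. After turn $t$, the policy keeps a set $K_t\subseteq K_{t-1}\cup P_t$ of at most $C$ blocks, closed under taking ancestors. The other blocks of $K_{t-1}\cup P_t$ are *evicted*. As in [1], the request just served need not be kept.

**Objectives.** The *work* of a policy is
$$W=\sum_t|P_t\setminus K_{t-1}|=(\text{number of evictions})+|K_N|. \tag{1}$$
Let $\mathrm{OPT}$ be the minimum work in hindsight. On growing traces, $N\le V\le \mathrm{OPT}$. A policy is $r$-competitive if $\mathbb E W\le r\,\mathrm{OPT}+c$ on every fixed trace, where $c$ does not depend on the trace.

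On a conversation trace, the *latency* of turn $t$ is $b_t=|P_t\setminus K_{t-1}|-a_t$. This is the linear model of time to first token in [1]. For $p\in(0,1]$, the conditional value at risk $\mathrm{CVaR}_p$ is the mean of the $\lceil pN\rceil$ largest latencies.

Work equals total latency plus total response length. The lower bounds in our theorems use empty responses, so they apply to total latency too. If the responses total at most $\rho$ times the prompts, the upper bounds transfer to total latency with a factor $1+\rho$.

**Segments.** After turn $t$, *segment* $j\le t$ consists of the blocks last requested at turn $j$. It is a suffix of $P_j$, and its size $s_j(t)$ is nonincreasing in $t$.

More generally, a *size system* is any family of nonnegative integers $s_j(t)$, for $j\le t$, that are nonincreasing in $t$ and revealed at turn $t$. Define
$$U_t=\min\Big\{\sum_{j\le t}u_j:\ u_j\in\mathbb Z_{\ge0},\ \ \sum_{j\le t'}(s_j(t')-u_j)^+\le C\ \text{ for all }t'\le t\Big\}, \tag{2}$$
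and let $U_0=0$. This number depends only on the past, so an online policy may use it.

For the segments of a trace, the numbers of blocks that any policy evicts from each segment are feasible in (2). Hence $U_N\le\mathrm{OPT}$.

Belady's rule [11] attains all the values $U_t$ at once.

**Lemma 1.** *For every size system there are integers $u_j(t)\ge0$, nondecreasing in $t$ and zero for $t<j$, such that for every $t$,*
$$\sum_j u_j(t)=U_t,\qquad \sum_{j\le t}(s_j(t)-u_j(t))^+\le C.$$

## 4 Geometric Trimming

Fix an integer $\theta\in[1,C]$ and let $B=\sqrt{C\theta}$. Split segment $j$ into two *pieces*: a *back* of size $\min\{s_j(t),B\}$ and a *front* of size $(s_j(t)-B)^+$. Each piece $e$ has a size $s_e(t)$ and a real *cut* $y_e$.

> **Algorithm 1: Geometric Trimming.** Initially $\bar U=0$. After serving turn $t$:
>
> 1. Give the back of segment $t$ the cut $\theta$. Give its front the cut $0$ and mark it *locked*.
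> 2. If $U_t-\bar U\ge B$, unlock every locked front $e$, set $y_e=(\theta/B)s_e(t)$, and set $\bar U=U_t$.
> 3. While $\sum_e(s_e(t)-y_e)^+>C$, raise every cut with $0<y_e<s_e(t)$ continuously, at rate $dy_e/d\tau=y_e$.
> 4. Let $z_j$ be the sum of the two cuts of segment $j$, rounded up. Keep all but the last $z_j$ blocks of segment $j$.

Step 3 amounts to finding one common multiplier, which solves a piecewise linear equation.

On conversation traces, Step 4 keeps a prefix of every conversation. With shared prefixes it may leave gaps. Appendix A removes them online without additional evictions.

**Lemma 2.** *On every size system, Step 3 terminates, the capacity is respected after every turn, and the final cuts satisfy*
$$\sum_j(z_j-\theta-1)^+\le\Big(\tfrac12\ln\frac C\theta+2\Big)U_N.$$

The reason is that each piece grows for at most $\ln(B/\theta)$ units of time. At any moment, the growing pieces have a smaller total cut than the hindsight optimum gives them.

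## 5 Optimality of Geometric Trimming

**Theorem 1 (Upper bound).** *On every trace, with or without shared prefixes, Geometric Trimming satisfies*
$$W\le\Big(\tfrac12\ln\frac C\theta+2\Big)\mathrm{OPT}+(\theta+1)N+C.$$
*With $\theta=1$ it is $(\frac12\ln C+4)$-competitive on growing traces.*

**Theorem 2 (Lower bound).** *Every randomized online policy without forecasts has competitive ratio at least $\frac12\ln C-9$ on growing conversation traces.*

The hard trace has $\Theta(\sqrt C)$ live conversations, each of length $O(\sqrt C)$. In each unit of time one of them ends silently, which frees the space that the others gain by growing. The hindsight optimum never recomputes a block. An online policy needs about $\frac12\ln C$ units of time to identify each departure.

We next consider T-LRU with threshold $\xi$ and constant prompt estimate $\hat Q$. Let $d=(\xi-\hat Q)^+$, an integer. Call the last $d$ blocks of a conversation *free* and the rest its *body*.

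We follow the two-phase description in [1, Section 1]. While the cache is over capacity, T-LRU evicts a free block if one is cached. Otherwise it evicts from the least recently used conversation. Our bounds hold for any order of evicting free blocks. The case $d=0$ is LRU.

**Theorem 3 (LRU and T-LRU).** *For $0\le d\le C$, the competitive ratio $r_d$ of T-LRU on growing conversation traces satisfies*
$$\max\Big\{\frac{d+1}2,\ \frac1{48}\sqrt{\frac C{d+1}}\Big\}\le r_d\le d+2+2\sqrt{\frac C{d+1}}.$$
*For $d>C$ we have $r_d\ge C/2$. Hence $r_0=\Theta(\sqrt C)$ and $\min_d r_d=\Theta(C^{1/3})$.*

These results have three consequences.

- **Randomization is worth at most an additive constant** in the optimal ratio on growing traces. In classical paging it gives an exponential improvement.
- **Trimming helps the average as well as the tail.** One fixed trimming depth lowers the exponent of LRU from $1/2$ to $1/3$, and no choice of depth lowers it further.
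- **The optimal ratio depends on how many turns fit in the cache.** If every turn adds at least $g\le C$ blocks, it is $\frac12\ln(C/g)\pm O(1)$. For the upper bound, take $\theta=g$. For the lower bound, run Appendix B with $C/g$ in place of $C$ and multiply all lengths by $g$.

## 6 Tail Latency and Future Knowledge

Following [1], a policy is *End-Aware* if it learns at each turn whether that conversation will return. It is *Length-Aware* if it also learns the length of that conversation's next prompt. End-Aware T-LRU discards finished conversations and otherwise runs T-LRU.

Some forecast is needed for the tail. Let two conversations each open with a one-block prompt and a response of $C-1$ blocks. Then let a random one return with a one-block prompt. Every hindsight latency is $1$, but without forecasts the expected last latency exceeds $C/2$.

**Theorem 4 (Tail latency).** *Fix $p\in(0,1]$ and an integer $v$ with $\max\{4,\ln C\}\le v\le C$. Consider the growing conversation traces whose hindsight-optimal $\mathrm{CVaR}_p$ is at most $v$.*

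*(a) A deterministic End-Aware policy, given $v$ but not $p$, has $\mathrm{CVaR}_p\le v(\frac12\ln(C/v)+6)$ on all of them.*

*(b) Every randomized Length-Aware policy has expected $\mathrm{CVaR}_p\ge v(\frac12\ln(C/v)-12)$ on one of them.*

*(c) For every fixed $d$, End-Aware T-LRU has $\mathrm{CVaR}_p\ge v^{2/3}C^{1/3}/100$ on one of them.*

The policy in (a) trims $v$ blocks from each conversation, as T-LRU would, and applies Geometric Trimming to the rest. The same constructions determine the value of forecasts for total work.

**Theorem 5 (Value of forecasts).** *For $C\ge3$, the optimal competitive ratio on growing conversation traces is*
$$\tfrac12\ln C-\tfrac12\ln\ln C\pm O(1)$$
*for both End-Aware and Length-Aware policies, deterministic or randomized.*

End-of-conversation forecasts remove the entire loss on the traces of Theorem 2. They improve the worst case only slightly, because a conversation that returns late is almost as harmful as one that leaves unannounced.

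## 7 Future Directions and Conclusions

When every turn adds a block, a deterministic prompt cache can be logarithmically competitive, and the optimal coefficient of $\ln C$ is $1/2$. T-LRU obtains a polynomial part of the possible improvement over LRU.

These are worst-case statements. They do not concern the stochastic model of [1], and the additive constants are significant at practical cache sizes. We have not evaluated Geometric Trimming on real traces.

It remains open whether Theorem 4(a) can be achieved without knowing $v$. It would also be useful to extend the bounds to forced caching and to depth-dependent costs.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** This is the usual exchange argument. Say that unit $(j,\ell)$, with $\ell\ge1$, is alive at the turns $t\ge j$ for which $s_j(t)\ge\ell$. These turns form an interval.

The value $U_t$ is the least number of units whose removal leaves at most $C$ alive at each turn up to $t$. Indeed, a vector feasible in (2) gives the removal set $\{(j,\ell):\ell\le u_j\}$. Conversely, the counts per segment of any removal set are feasible in (2).

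Scan the turns in order. While more than $C$ remaining units are alive, remove the alive unit whose interval ends last. Let $u_j(t)$ count the removals from segment $j$ through turn $t$. Only the identity $\sum_j u_j(t)=U_t$ needs proof.

Suppose an optimal set $D$ for the first $t$ turns contains the first $i$ greedy removals. Let the next removal be $e$, made at turn $t'\le t$. The first $i$ removals satisfy every turn before $t'$, but not $t'$ itself. So $D$ contains a further unit $e'$ that is alive at $t'$.

If $e\notin D$, replace $e'$ by $e$. The set stays feasible, because $e$ ends no earlier than $e'$. By induction, some optimal set contains all greedy removals through turn $t$. These removals are themselves feasible, so there are exactly $U_t$ of them. ∎

**Proof of Lemma 2.** Split $u_j(t)$ from Lemma 1 into $\min\{u_j(t),B\}$ on the back and $(u_j(t)-B)^+$ on the front. Call these amounts $u_e(t)$. Splitting each interval $[u_j(t),s_j(t)]$ at $B$ gives
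$$\sum_e(s_e(t)-u_e(t))^+\le C,\qquad \sum_eu_e(t)=U_t. \tag{3}$$

*Step one: the hindsight optimum keeps every locked front.* Suppose the front $e$ of segment $j$ is still locked after Step 2 of turn $t$. Let $t_0<j$ be the last turn at which fronts were unlocked, or $0$ if there is none. Then $u_j(t)\le U_t-U_{t_0}<B$, so $u_e(t)=0$.

By (3), the locked fronts therefore have total size at most $C$. Every other piece of positive size has a positive cut, which reaches that size in finite time. Hence Step 3 terminates. Step 4 keeps at most $\sum_e(s_e(t)-y_e)^+\le C$ blocks.

*Step two: the cost of unlocking.* Consider an unlocking at turn $t$. Let $t_0$ be the previous one, or $0$, and let $\Delta=U_t-U_{t_0}\ge B$. The fronts being unlocked were created after $t_0$, so their amounts $u_e(t)$ sum to at most $\Delta$. By (3), their sizes sum to at most $C+\Delta$. Their new cuts thus total at most
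$$\frac\theta B(C+\Delta)=B+\frac\theta B\Delta\le2\Delta.$$
All unlockings together contribute at most $2U_N$.

*Step three: the cost of growth.* Run one clock $\tau$ through all executions of Step 3, and let $A(\tau)$ be the set of growing pieces. While Step 3 runs, step one and (3) give
$$\sum_{e\text{ locked}}s_e(t)+\sum_{e\in A(\tau)}(s_e(t)-y_e)>C\ge\sum_{e\text{ locked}}s_e(t)+\sum_{e\in A(\tau)}(s_e(t)-u_e(t)).$$
Therefore $\sum_{e\in A(\tau)}y_e\le\sum_{e\in A(\tau)}u_e(N)$.

The cut of a back starts at $\theta$ and never exceeds $B$. The cut of an unlocked front starts at a fraction $\theta/B$ of its size, and sizes do not increase. So each piece grows for a total time of at most $\ln(B/\theta)$. The total growth is
$$\int\sum_{e\in A(\tau)}y_e\,d\tau\le\sum_eu_e(N)\ln\frac B\theta=\frac{U_N}2\ln\frac C\theta.$$

Apart from unlocking and growth, each segment receives $\theta$ in Step 1 and less than $1$ from rounding. ∎

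**Proof of Theorem 1.** Let $S_t$ be the set kept by Step 4. Cuts never decrease, so $S_t\subseteq S_{t-1}\cup P_t$. At most $z_j$ blocks are evicted while they belong to segment $j$. By Lemma 2, the number of evictions is at most
$$(\theta+1)N+\Big(\tfrac12\ln\frac C\theta+2\Big)\mathrm{OPT}.$$

It remains to remove gaps. We maintain an injection $f$ from a subset of $S_t$ onto an ancestor-closed cache $K_t$, where $f(x)$ is $x$ or an ancestor of $x$. At turn $t$, update $f$ as follows.

1. Delete the pairs whose image lies in $P_t$. These include all pairs whose argument lies in $P_t$. Then map $P_t$ identically. The image is now $K_{t-1}\cup P_t$.
2. Delete the pairs whose argument is not in $S_t$. This deletes at most one pair for each eviction made by Step 4.
3. While some image has a parent outside the image set, move that image to its parent.

The last step terminates, preserves the number of images, and stays within the ancestor-closed set $K_{t-1}\cup P_t$. The resulting image set $K_t$ is ancestor-closed and has at most $|S_t|\le C$ blocks. It has been obtained with no more evictions than $S_t$.

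Equation (1) now gives the first claim. The second follows from $N\le\mathrm{OPT}$. ∎

## Appendix B: Proof of Theorem 2

We place turns at finitely many deterministic times in $[0,T]$, and serve simultaneous turns one after another. Each conversation is on a *roster* from its first turn until its *retirement*, which occurs at or after its last turn. Everyone retires by time $T$. An *event* of a conversation is a turn or its retirement. Let $\Lambda(\tau)$ be the total length of the conversations on the roster at time $\tau$.

**Lemma 3.** *Suppose that at every time $\tau$, given everything the policy has been told through time $\tau$, each conversation on the roster has expected wait at most $1$ until its next event. Then*
$$\mathbb EW\ge\mathbb E\int_0^T(\Lambda(\tau)-C)\,d\tau.$$

*Proof.* At time $\tau$, at least $\Lambda(\tau)-C$ blocks on the roster are uncached. Charge each of them, at unit rate, to its latest eviction. An eviction is charged only until the next event of its conversation. It is determined by the information available at its time and by the policy's independent coins, so its conditional expected charge is at most $1$. By (1), the work is at least the number of evictions. ∎

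**Hiding a Group.** Write $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$. To *hide* $g$ conversations at time $\tau$, order them uniformly at random, independently of everything else. Schedule the next event of the $i$-th at time $\tau+H_g-H_{g-i}$. A member is *hidden* until that event.

The period during which exactly $l$ members are hidden is a half-open interval of length $1/l$. This gives two properties.

- **(H1)** If $m$ members are hidden, each has expected remaining wait at most $\sum_{l=1}^m\frac lm\cdot\frac1l=1$.
- **(H2)** If $m$ members are hidden now, at most $m/2$ are hidden one time unit later. Indeed, if $m'\ge1$ remain, then $\sum_{l=m'}^m1/l>1$, which requires $m\ge2m'$.

**The Trace.** We may assume $C\ge100$. Let $n$ be the largest integer with $2n^2+4n\le C$. Then $C<2n^2+8n+6$ and $n\ge\sqrt C/2$. All responses are empty.

At time $0$, open $n$ conversations of length $2n$. Then run $J$ stages. Each stage has rounds $j=0,\dots,n-1$ at consecutive integer times, so $T=Jn$. A stage starts with $n$ *old* conversations of length $2n$. Round $j$ has two steps.

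1. Every old conversation that is neither hidden nor retired takes a turn that extends it to length $\ell_j=2n+2j+2$. These $g_j$ conversations are then hidden as a group. The last in the random order is *doomed*, and its event is retirement. The event of each other member is a turn with a one-block prompt.
2. One *young* conversation is opened. It and the $j$ earlier young conversations each take a turn that brings them to length $2j+2$.

Events scheduled at an integer time precede that round. At the end of the stage, the young conversations become the old conversations of the next stage.

Every turn adds a block. All event times and group sizes are deterministic.

We claim that $g_j\ge(n-j)/2$, so that no group is empty. This holds for $j=0$. After round $j-1$, there are $n-j$ undoomed old conversations, and all are hidden. Each group that still has hidden members contains exactly one doomed hidden member. By (H2), at least half of the undoomed ones therefore return by round $j$. This proves the claim. After $n$ rounds, every old conversation has been doomed.

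**Hindsight Cost.** Call the undoomed conversations *live*. Immediately after round $j$, their total length is at most
$$(n-j-1)\ell_j+(j+1)(2j+2)=2n^2. \tag{4}$$
Returns before the next round add at most $n$.

During round $j$, the hindsight policy must also hold the conversation about to be doomed, which has length at most $4n$. It discards that conversation after its turn. So it never needs more than $2n^2+4n\le C$ blocks, and never recomputes one. With $A=\sum_j\ell_j=3n^2+n$, every realization has
$$\mathrm{OPT}=V=JA+2n^2.$$

**Online Cost.** The hypothesis of Lemma 3 holds. The history reveals nothing about the order of the hidden members, so (H1) applies to them. Every other conversation on the roster has an event at the next integer time.

After round $j$, at most $n2^{-i}$ live old conversations belong to the group of round $j-i$, by (H2). Each of them has length $\ell_j-2i$. Comparing with (4), the total live length until the next round is at least
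$$2n^2-\sum_{i\ge0}2i\,n2^{-i}=2n^2-4n\ge C-18n.$$

The conversation doomed in round $j$ adds $\ell_j$ to the roster for time $H_{g_j}\le n$. In the first $J-1$ stages, this period ends by time $T$. Lemma 3 gives
$$\mathbb EW\ge(J-1)\sum_j\ell_jH_{g_j}-18n^2J.$$
Since $H_{g_j}\ge\ln\frac{n-j}2$ and $\ell_j\le4n$,
$$\sum_j\ell_jH_{g_j}\ge A\ln\frac n2-4n\ln\frac{n^n}{n!}\ge A\ln\frac n2-4n^2.$$

Some realization costs the policy at least the average. Letting $J\to\infty$, the competitive ratio is at least
$$\ln\frac n2-\frac{22}3\ge\tfrac12\ln C-\ln4-\frac{22}3\ge\tfrac12\ln C-9.\qquad∎$$

## Appendix C: Proof of Theorem 3

We use the following property in both directions.

**(F)** If the conversations served more recently than conversation $i$ have bodies of total size greater than $C$, then T-LRU holds no block of $i$.

Indeed, one of those body blocks has been evicted since the last turn of $i$. T-LRU evicts all of $i$ before it does that. The same holds for End-Aware T-LRU if only unfinished conversations are counted.

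**Upper Bound.** Segment $t$ has a length $L_t$ and is *open* from turn $t$ until its conversation returns. Let $\beta_t=(L_t-d)^+$. Let $y_t$ be the number of body blocks that T-LRU evicts from it, and let $u_t$ be the number of blocks that an optimal policy evicts from it. Then
$$W\le V+dN+\sum_ty_t,\qquad\sum_tu_t\le\mathrm{OPT}.$$
Moreover, $\sum(L_t-u_t)\le C$ over any set of simultaneously open segments.

Divide the turns into phases. A phase is complete as soon as the open segments created in it have bodies totaling more than $C$. For a complete phase $i$, let $F_i$ be the set of those segments that have nonempty bodies, and let $n_i=|F_i|$. For every phase, let $w_i$ be the sum of $u_t$ over its turns, with $w_i=0$ after the last phase. Then
$$C+n_id<\sum_{t\in F_i}L_t\le C+w_i. \tag{5}$$
Since $\sum_i n_i\le N\le\mathrm{OPT}$, it follows that $(d+1)\sum_in_i\le2\,\mathrm{OPT}$.

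Suppose T-LRU evicts the $y$-th body block of a segment $t$ created in phase $i$. Immediately afterwards it holds at least $C$ blocks, all in bodies of open segments $t'\ge t$. Hence
$$\sum_{t'\ge t\text{ open}}\beta_{t'}\ge C+y. \tag{6}$$
This cannot happen before phase $i$ is complete, so $t\in F_i$. By (F), it cannot happen after phase $i+1$ ends. So all segments in (6) come from these two phases, which gives $y_t\le w_i+w_{i+1}$.

Also $\sum_{t\in F_i}y_t\le C+w_i$ by (5). Combining the two bounds,
$$\sum_{t\in F_i}y_t\le w_i+\min\{C,\ n_i(w_i+w_{i+1})\}\le w_i+\sqrt{Cn_i(w_i+w_{i+1})}.$$
By Cauchy–Schwarz, $\sum_ty_t\le\big(1+2\sqrt{C/(d+1)}\big)\mathrm{OPT}$. Adding $V+dN\le(d+1)\mathrm{OPT}$ proves the upper bound.

The next two traces have empty responses. They also apply to End-Aware T-LRU.

**Trace I: Deep Trimming Fails.** Let $m=\min\{d,C\}\ge1$. Open $C$ conversations of length $d+1$, which return with one-block prompts only at the very end. In between, run many conversations one after another, each with $m$ one-block turns.

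The $C$ one-block bodies fill the cache and are never evicted, because all later blocks are free. T-LRU therefore pays $m(m+1)/2$ for each short conversation, while the hindsight optimum pays $m$. Thus $r_d\ge(m+1)/2$.

**Trace II: Shallow Trimming Fails.** Let $\gamma\ge d+1$ be real, with $C\ge16\gamma$, and set $n=\lfloor\sqrt{C/\gamma}\rfloor$. Let $\ell$ be the largest integer with
$$D:=\sum_{i=1}^n(\ell+i)\le C.$$
Then $0\le\ell\le2\sqrt{C\gamma}$ and $D>C-n\ge C/2$. Set $Z=3\ell+4n+nd$.

In round $j$, the *main* conversations with positive indices in $j-n+1,\dots,j$ take turns in that order. The first prompt of a main conversation has $\ell+1$ blocks, and its later prompts have one block.

Each round ends with turns of *scan* conversations. The previous scan, if there is one, takes its second and final turn, with a one-block prompt. A new scan then opens with $Z$ blocks.

The unfinished main conversations always have distinct lengths in $\{\ell+1,\dots,\ell+n\}$, so they fit in the cache. Keeping only them costs, per round, at most
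$$\ell+n+2Z+1=7\ell+9n+2nd+1\le24\sqrt{C\gamma}.$$

Ignore the first $n$ rounds and the last round. Between consecutive turns of a main conversation, a new scan is served, and so are at least $n-3$ other main conversations that remain unfinished. Their bodies total at least
$$D-3(\ell+n)+Z-nd=D+n>C.$$
By (F), every main turn misses completely. So T-LRU pays at least $D\ge C/2$ per round.

Taking $\gamma=d+1$ gives $r_d\ge\frac1{48}\sqrt{C/(d+1)}$. If $C<16(d+1)$, this bound is trivial. ∎

## Appendix D: Proofs of Theorems 4 and 5

**Upper Bounds.** Fix an integer $\xi\ge0$, and let $L_j$ be the length of the conversation after turn $j$. If the conversation next returns at turn $j'$, give segment $j$ the size $(L_j-\xi)^+$ at turns $j\le t<j'$ and size zero afterwards. If turn $j$ is final, give it size zero throughout.

An End-Aware policy observes this size system online. Run Algorithm 1 on it, keeping the first $(s_j(t)-z_j)^+$ blocks of each conversation. Then
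$$b_{j'}\le q_{j'}+\xi+\theta+1+(z_j-\theta-1)^+. \tag{7}$$
The latency of a first turn is its prompt length.

A hindsight policy with latencies $b^*$ keeps at least $L_j-(b^*_{j'}-q_{j'})$ blocks between turns $j$ and $j'$. So the values $u_j=(b^*_{j'}-q_{j'}-\xi)^+$ are feasible in (2), and
$$U_N\le\sum_t(b_t^*-q_t-\xi)^+. \tag{8}$$

For Theorem 4(a), take $\xi=\theta=v$ and $k=\lceil pN\rceil$. The $k$ largest hindsight latencies sum to at most $kv$, and no other latency exceeds $v$. By (8), $U_N\le kv$. The $k$ largest prompts also sum to at most $kv$. By (7) and Lemma 2,
$$\mathrm{CVaR}_p\le3v+1+v\Big(\tfrac12\ln\frac Cv+2\Big)\le v\Big(\tfrac12\ln\frac Cv+6\Big).$$

For Theorem 5, take $\xi=0$. Now (8) gives $V+U_N\le\mathrm{OPT}$. Using $N\le V$, (7) and Lemma 2 give
$$W\le(\theta+2)V+\Big(\tfrac12\ln\frac C\theta+2\Big)U_N.$$
With $\theta=\lceil\frac14\ln C\rceil$, both coefficients are at most $\frac12\ln(C/\ln C)+O(1)$.

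**A Hard Trace for Length-Aware Policies.**

**Lemma 4.** *Let $\ln C\le v\le C$, and suppose $r=\frac12\ln(C/v)-11>0$. There are a random growing conversation trace, with empty responses and a fixed number $N$ of turns, and a number $M\ge\max\{vN,v^2\}$, such that $\mathrm{OPT}\le M$ always and every Length-Aware policy has $\mathbb EW\ge rM$.*

*Proof.* Set
$$\sigma=\lceil4\sqrt{Cv}\rceil,\qquad n=\lfloor C/(2\sigma)\rfloor,\qquad T=\lfloor\sigma/4\rfloor,\qquad h=\lfloor\ln(n/2)\rfloor.$$
Since $r>0$, we have
$$4\le\frac{\sqrt{C/v}}{20}\le n\le\frac{\sigma}{32v},\qquad \sigma\le5T,\qquad h^2\le n\le T.$$
Let $Z_j=C+(\min\{j,h\}-2)\sigma$.

There are $n$ *pool* conversations and some *fillers*. First prompts have $\sigma$ blocks, and all later prompts have one block. At each time $j=0,\dots,T-1$, after any returns scheduled for that time, do the following.

1. All pool conversations that are not hidden take a turn and are hidden as a group. Every member's event, including the last member's, is a turn.
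2. Every unfinished filler takes a turn.
3. While $\Lambda>Z_j$, retire the oldest filler, making its latest turn final. While $\Lambda\le Z_j-2\sigma$, open a filler.

At time $T$, cancel all pending events and give every remaining conversation a final turn.

*The construction is well defined.* Each pool member takes at most two turns per unit of time. So the pool has total length at most $n\sigma+2nT\le3C/4\le Z_0$. Each filler has length at most $2\sigma$. Step 3 therefore ends with $Z_j-2\sigma<\Lambda\le Z_j$.

Step 3 opens at most $n$ fillers at time $0$, at most one at each time $1,\dots,h$, and none later. So there are at most $2n$ fillers, and at most $4n$ one-block turns in each period $(j,j+1]$. Consequently
$$N\le V\le3n\sigma+4nT\le19nT\le\sigma T/v.$$

*Hindsight cost.* Discard finished conversations. Also discard the last $\sigma$ blocks of the last member of each group, right after the turn at which it is hidden.

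By (H2), every group has at least $n/2$ members, so its last member stays hidden for time at least $h$, or until $T$. Throughout $[j,j+1)$, the discards from earlier groups thus save at least $(\min\{j,h\}-1)\sigma$ blocks. In the same period,
$$\Lambda\le Z_j+4n\le C+(\min\{j,h\}-1)\sigma.$$
So this policy is feasible. Its work is at most
$$V+\sigma T\le M:=\sigma T(1+1/v).$$
We have $M\ge vN$ and $M\ge\sigma^2/5\ge v^2$.

*Online cost.* The times of turns are deterministic. Hence so are the total roster length and the fillers' schedule. Before time $T$, every pool forecast announces a return with a one-block prompt. The forecasts therefore reveal nothing about the hidden orders, and Lemma 3 applies:
$$\mathbb EW\ge\sigma\sum_{j<T}(\min\{j,h\}-4)\ge\sigma\big(T(h-4)-h^2\big)\ge\sigma T(h-5)\ge(h-6)M.$$
The last step uses $h\le\ln C\le v$. Finally, $h-6\ge\frac12\ln(C/v)-\ln40-7\ge r$. ∎

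For the lower bound in Theorem 5, take $v=\lceil\ln C\rceil$ and concatenate independent copies of this trace. The charging argument and the hindsight policy apply to each copy, so the additive constant in the ratio becomes negligible. If $r\le0$, the bound is trivial. This proves Theorem 5.

**From Work to the Tail.**

**Lemma 5.** *Let $v\ge4$ and $r\ge0$. Suppose a random growing conversation trace with $N$ turns and empty responses has $\mathrm{OPT}\le M$ always, where $M\ge\max\{vN,v^2\}$. Then it can be extended so that the hindsight-optimal $\mathrm{CVaR}_p$ is at most $v$, while any policy with expected work at least $rM$ on the first $N$ turns has expected $\mathrm{CVaR}_p\ge r(v-2)$.*

*Proof.* Let $k=\lceil M/(v-1)\rceil\ge N$. Append one-block conversations until there are $N'=\lfloor k/p\rfloor$ turns. Then $\lceil pN'\rceil=k$.

The $k$ largest hindsight latencies sum to at most $M+k\le vk$. The policy's $k$ largest latencies sum to at least its work on the first $N$ turns. Finally, $M\ge v^2$ implies $k(v-2)\le M$. ∎

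**Proof of Theorem 4(b).** Let $r=\frac12\ln(C/v)-11$. If $r\le0$, there is nothing to prove. Otherwise, Lemmas 4 and 5 give a realization with expected $\mathrm{CVaR}_p$ at least $r(v-2)$. Since $2r\le\ln C\le v$, this is at least $v(r-1)$. ∎

**Proof of Theorem 4(c).** Let $\gamma=v^{2/3}C^{1/3}$, so that $v\le\gamma\le C$. There are three cases.

- If $C<16\gamma$, then $\gamma<4v$. A single prompt of $v$ blocks suffices.
- If $d+1\ge\gamma$, use Trace I. As its length grows, the hindsight $\mathrm{CVaR}_p$ tends to $1$. The mean latency of T-LRU, which is a lower bound on its $\mathrm{CVaR}_p$, tends to a limit of at least $\gamma/2$.
- Otherwise, use $J$ rounds of Trace II with this $\gamma$, and let $M=24J\sqrt{C\gamma}$. There are at most $J(n+2)\le M/v$ turns. For large $J$, we have $M\ge v^2$, and T-LRU has work at least $\frac1{50}\sqrt{C/\gamma}\,M$. Lemma 5 gives
$$\mathrm{CVaR}_p\ge\frac{v-2}{50}\sqrt{\frac C\gamma}\ge\frac{\gamma}{100}.\qquad∎$$
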